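# Worst-case cost of the discrete gradient method in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

The discrete gradient method of Bagirov, Karasözen and Sezer minimizes a nonsmooth function from its values. For an $L$-Lipschitz function of $n$ variables and a tolerance $\delta$, its direction-finding algorithm is known to stop after $O(n^2L^2\delta^{-2}\log(nL/\delta))$ discrete gradients. We prove that only the logarithm can be removed when $L/\delta$ lies between a large constant and a fixed power of $n$. In this range a convex piecewise linear function forces $\Omega(n^2L^2/\delta^2)$ discrete gradients, although exact subgradients would give a bound independent of $n$. In the same range we obtain two more sharp bounds, using nonconvex examples. If the difference quotients are exact partial derivatives, the worst case is $\Theta(nL^2/\delta^2)$. One stage of the complete method, with sampling radius $\lambda$ and initial gap $\Delta\ge18\lambda\delta$, takes $\Theta(n^2L^2\Delta/(\lambda\delta^3))$ discrete gradients in the worst case. The lower bounds hold for a suitable initial direction and all sufficiently small difference steps.

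**Keywords:** nonsmooth optimization, derivative-free optimization, discrete gradients, lower bounds.

**Mathematical Subject Classification:** 65K05, 90C56, 90C60.

## 1 Introduction

We study the cost of solving

$$\text{minimize } f(x),\qquad x\in\mathbb R^n, \tag{1}$$

from function values alone, when $f$ is $L$-Lipschitz in the Euclidean norm.

The discrete gradient method [1] is a derivative-free relative of Wolfe's method [2]. At each point it collects discrete gradients until the shortest vector in their convex hull either has norm at most $\delta$ or yields a descent direction. Propositions 4 and 8 of [1] bound the norm of a discrete gradient by

$$C(n)L,\qquad C(n)=(n^2+2n^{3/2}-2n^{1/2})^{1/2},$$

and the number of collected vectors by $O(n^2L^2\delta^{-2}\log(nL/\delta))$. The corresponding loops with true gradients have dimension-free bounds of order $L^2/\delta^2$, up to logarithms [3]. We ask whether the factor $n^2$ belongs to the method or only to its analysis.

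Sharpness of the dimension factor has been studied for direct search [4], but we know of no such result for discrete gradients. Riis et al. [5, Example 2.5] observe that coordinate difference quotients of a convex function need not form a subgradient. The usual lower bound for minimum-norm iterations uses orthogonal vectors [6] and gives at most $n$ steps. The recursive example in [7] concerns the pivots needed to solve a single minimum-norm problem. The exponential lower bounds in [8, 9] concern Goldstein stationarity, which the stopping test of [1] does not certify.

We show that the factor $n^2$ belongs to the method. Fix an integer $K\ge1$ and assume

$$C_K\le L/\delta\le n^K, \tag{2}$$

where $C_K$ is a sufficiently large constant. Fix also the descent constants of the method. For a suitable initial direction and all sufficiently small difference steps, we prove the following.

1. One direction search takes $\Theta(n^2L^2/\delta^2)$ discrete gradients in the worst case, already for convex piecewise linear functions (Theorem 1).
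2. If the difference quotients are exact partial derivatives, the worst case over Lipschitz functions is $\Theta(nL^2/\delta^2)$ (Theorem 2).
3. One stage of the method, with radius $\lambda$ and gap $\Delta\ge18\lambda\delta$, takes $\Theta(n^2L^2\Delta/(\lambda\delta^3))$ discrete gradients in the worst case over Lipschitz functions (Theorem 3).

Each discrete gradient uses $n+1$ new function values. We also show that the constant $C(n)$ is attained exactly.

One long discrete gradient does not give these results. A discrete gradient can exceed $L$ in only one coordinate, and that coordinate is dictated by the previous iterations. We must therefore steer the algorithm through about $n^2L^2/\delta^2$ iterations, selecting the right coordinate each time, while keeping all the data consistent with one convex function.

Section 2 recalls the method and gives the upper bound. Section 3 constructs long discrete gradients. Sections 4 and 5 construct slow sequences of vectors. These are realized by functions in Section 6 for the direction search, and in Section 7 for the complete method. Section 8 contains concluding remarks.

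## 2 Preliminaries

We write $\mathbf e_1,\dots,\mathbf e_n$ for the standard basis and $\mathbf 1$ for a vector of ones.

### 2.1 Discrete gradients and the two algorithms

Fix $\lambda>0$, $\alpha\in(0,1]$, a sign vector $e\in\{-1,1\}^n$ and a step $z>0$, which is denoted by $z(\lambda)$ in [1]. For a point $x$ and a unit vector $g$, the *staircase* and the *quotient vector* $q$ are given by

$$x^0=x+\lambda g,\qquad x^t=x^{t-1}+z\alpha^te_t\mathbf e_t,\qquad q_t=\frac{f(x^t)-f(x^{t-1})}{z\alpha^te_t},\qquad t=1,\dots,n.$$

Let $i$ maximize $|g_i|$. The *discrete gradient* $\Gamma(g)$ is the unique vector that agrees with $q$ outside coordinate $i$ and satisfies

$$f(x+\lambda g)-f(x)=\lambda\langle\Gamma(g),g\rangle. \tag{3}$$

Reflecting coordinates reduces any $e$ to $\mathbf 1$, so we take $e=\mathbf 1$ in all proofs.

**Algorithm 1** [1]. Let $c\in(0,1)$, $\delta>0$ and a unit vector $g^1$ be given. For $j=1,2,\dots$ do the following.

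*Step 1.* Compute $v^j=\Gamma(g^j)$ and the shortest vector $w^j$ of $\operatorname{co}\{v^1,\dots,v^j\}$. If $\|w^j\|\le\delta$, stop.

*Step 2.* Put $g^{j+1}=-w^j/\|w^j\|$. If $f(x+\lambda g^{j+1})-f(x)\le-c\lambda\|w^j\|$, stop.

The complete method [1, Algorithm 2] consists of *stages*, in each of which $\lambda,\delta,z$ are constant. It has parameters $0<c_2\le c_1<1$. A stage calls Algorithm 1 with $c=c_1$ and ends if that call stops in Step 1. Otherwise the call returns $w$ and $g=-w/\|w\|$. The point then moves to $x+\sigma g$, where $\sigma$ is the largest number satisfying

$$f(x+\sigma g)-f(x)\le-c_2\sigma\|w\|, \tag{4}$$

and Algorithm 1 is called again. Remark 10 of [1] takes instead the largest such multiple of $\lambda$. Our results hold for both rules.

### 2.2 A dual description and the upper bound

Consider a polyhedron given by inequalities $\langle a,y\rangle\ge b$. One of its points is nearest to the origin if and only if it is a nonnegative combination of the normals $a$ of its active inequalities. We call this the *nearest point criterion*.

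The polyhedron $\{\xi:\langle v^t,\xi\rangle\ge1,\ t\le j\}$ is nonempty exactly when $w^j\neq0$. By the criterion, its nearest point to the origin is then

$$\xi^j=w^j/\|w^j\|^2. \tag{5}$$

The next proof is the standard mistake-bound argument for maximum margin classifiers; see [10].

**Proposition 1** *If every discrete gradient computed by Algorithm 1 has norm at most $Q$, then their number $M$ satisfies*

$$M\le1+\frac{Q^2}{(1-c)^2\delta^2}.$$

**Proof:** Put $\xi^0=0$ and let $1\le j<M$. By (3) and the failure of the test in Step 2, we have $\langle v^j,\xi^{j-1}\rangle<c$; this is trivial for $j=1$. Since $\langle v^j,\xi^j\rangle\ge1$, we get $\|\xi^j-\xi^{j-1}\|\ge(1-c)/Q$. The polyhedra are nested, so

$$\|\xi^j\|^2\ge\|\xi^{j-1}\|^2+\|\xi^j-\xi^{j-1}\|^2.$$

Sum over $j$ and use $\|\xi^{M-1}\|<1/\delta$. $\triangle$

With $Q=C(n)L$ this removes the logarithm from the estimate of [1].

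## 3 Long discrete gradients

We first check that the norm bound of [1] cannot be lowered.

**Proposition 2** *Let $\alpha\in(0,1]$ and $z\le\lambda$. Some $L$-Lipschitz function has a discrete gradient of norm exactly $C(n)L$.*

**Proof:** Take $x=0$ and $g_t=(-1)^{t+1}/\sqrt n$. Put $S_t=\alpha-\alpha^2+\dots+(-1)^{t+1}\alpha^t\in[0,1]$, with $S_0=0$. Prescribe

$$f(0)=0,\qquad f(x^t)=L(\lambda-zS_t),\quad t=0,\dots,n.$$

For $l<t$ we have $z|S_t-S_l|\le z\alpha^{l+1}\le\|x^t-x^l\|$. Also $0\le f(x^t)\le L\lambda\le L\langle g,x^t\rangle\le L\|x^t\|$. The data are therefore $L$-Lipschitz and extend to an $L$-Lipschitz function on $\mathbb R^n$ [11].

Here $q=-L\sqrt n\,g$. Hence (3) gives $|\Gamma_i|=L(n-1+\sqrt n)$, and the other coordinates have modulus $L$. Thus $\|\Gamma\|=C(n)L$. $\triangle$

For convex functions we need a different device. Let $k+8s\le n$, and divide the coordinates $k+1,\dots,k+8s$ into $2s$ consecutive quadruples. On the $l$-th quadruple define the unit vectors

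$$\phi_l=\frac{(\alpha,-1,\alpha,-1)}{\sqrt{2+2\alpha^2}},\qquad \kappa_l=\frac{(\alpha,-1,-\alpha,1)}{\sqrt{2+2\alpha^2}},$$

extended by zero. Put

$$V=\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_k,\phi_1,\dots,\phi_{2s}\}.$$

Every $\kappa_l$ is orthogonal to $V$.

**Proposition 3** *Let $u=\sum_l\gamma_l\phi_l$ with $0\le\gamma_l\le\gamma$. The function*

$$F_u(y)=\max_l\gamma_l|\langle\kappa_l,y\rangle|$$

*is convex, piecewise linear and $\gamma$-Lipschitz, and it vanishes on $V$. Its quotient vector on any staircase starting in $V$ is $u$.*

**Proof:** Only the last assertion needs proof. Let the $l$-th quadruple be $r+1,\dots,r+4$. For $t=r,\dots,r+4$ the numbers $\sqrt{2+2\alpha^2}\,\langle\kappa_l,x^t\rangle$ are

$$0,\quad z\alpha^{r+2},\quad 0,\quad -z\alpha^{r+4},\quad 0.$$

They vanish for all other $t$. So at most one term of the maximum is nonzero at any point of the staircase. Dividing the increments of $F_u$ by $z\alpha^t$ gives $\gamma_l\phi_l$ on this quadruple, and zero outside the quadruples. $\triangle$

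The vector $u$ may have norm $\gamma\sqrt{2s}$, while $F_u$ is constant on $V$. This will allow us to prescribe a different $u$ at each test point in $V$. The price is that the coefficients $\gamma_l$ must be nonnegative.

## 4 Nested projection sequences

### 4.1 A flat basis

The following standard construction is of Rudin–Shapiro type; compare [12].

**Proposition 4** *Let $s$ be a power of $4$. There is an orthonormal basis $\psi_1,\dots,\psi_s$ of $\mathbb R^s$, with entries $\pm s^{-1/2}$ and $\psi_s=\mathbf 1/\sqrt s$, such that every interval $I$ of indices satisfies*

$$\sqrt s\,\Big\|\sum_{l\in I}\psi_l\Big\|_\infty\le12\sqrt{|I|}. \tag{6}$$

**Proof:** Let $H$ be the $4\times4$ matrix with diagonal entries $-1/2$ and all other entries $1/2$. It is orthogonal, and its rows sum to $\mathbf 1$. Take the rows of its tensor power of order $s$, in lexicographic order.

The sum of an aligned block of $4^t$ rows has entries $\pm2^t/\sqrt s$. An interval $I$ is a disjoint union of aligned blocks, with at most six of each size $4^t\le|I|$. This proves (6). Finally, change the signs of the columns to make the last row positive. $\triangle$

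### 4.2 Runs

**Definition 1** *A run is a consistent list of inequalities $\langle a^j,y\rangle\ge b_j$, $j=1,\dots,N$, called cuts, with the following property. If $y^0=0$ and $y^j$ is the point nearest to the origin that satisfies the first $j$ cuts, then*

$$b_j-\langle a^j,y^{j-1}\rangle=1,\qquad j=1,\dots,N. \tag{7}$$

Any inequality violated by $y^{j-1}$ can be rescaled to satisfy (7).

Let $\omega\in\mathbb R^k$ be a unit vector with entries in $[1/(2\sqrt k),\,2/\sqrt k]$. We work in $Y\oplus Z$, where

$$Y=\omega^\perp\subset\mathbb R^k,\qquad Z=\psi_s^\perp\subset\mathbb R^s.$$

Subscripts $Y$ and $Z$ denote components, and we write $\nu_j=\|a^j_Z\|$. Put

$$r^t=(\omega_1+\dots+\omega_t)\omega-(\mathbf e_1+\dots+\mathbf e_t)\in Y,\qquad 0\le t\le k.$$

**Proposition 5** *Let $m\ge2$ and $p\ge1$ be integers, and let $s\ge mp+2$ be a power of $4$. Put $B=13(m+1)$ and $D=2^{m+1}\sqrt{kp^m}$. There is a run of length $N\ge kp^m$ in $Y\oplus Z$ with the following properties.*

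*(a) $\|y^j\|\le D$, and $y^j_Y$ is one of $r^0,\dots,r^k$.*

*(b) Each cut is either a closing cut, for which $a^j_Y=0$, or a coordinate cut with some index $i\le k$, for which*

$$a^j_Y=\omega_i\omega-\mathbf e_i,\qquad \nu_j=\omega_i,\qquad y^{j-1}_Y=r^{i-1},\qquad \langle a^j,y^{j-1}\rangle=0.$$

*(c) $\nu_j\le2/\sqrt k$ and $\sqrt s\,\|a^j_Z\|_\infty\le B\nu_j$.*

*(d) Each $y^j$ is a combination $\sum_{t\le j}\mu_ta^t$ of active normals, with $\mu_t\ge0$ and $\sum_t\mu_t\nu_t\le3D$.*

**Proof:** We start with a run of length $k$ and apply a nesting operation $m$ times. Each intermediate run has an *axis* $\psi\in Z$, which is a normalized sum of consecutive basis vectors, and a *size* $d$, such that

$$\|y^j\|\le d,\qquad y^j+t\psi\ \text{ satisfies all cuts}\qquad(0\le j\le N,\ t\ge d). \tag{8}$$

Letting $t\to\infty$ in (8) gives $\langle a^j,\psi\rangle\ge0$ for all cuts. By the nearest point criterion, $\langle y^j,\psi\rangle\ge0$ for all points.

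*The initial run.* The vectors

$$a^i=\omega_i\omega-\mathbf e_i+\omega_i\psi_1,\qquad i=1,\dots,k,$$

are orthonormal. The cuts $\langle a^i,y\rangle\ge1$ form a run with $y^t=a^1+\dots+a^t$. All of them are coordinate cuts. Condition (8) holds with axis $\psi_1$ and size $d_0=2\sqrt k$. The sum in (d) is at most $\sum_i\omega_i\le d_0$.

*The nesting operation.* Let the current run have axis $\psi$ and size $d$. Let $X$ be spanned by $Y$ and the basis vectors used so far. Denote the next $p$ unused basis vectors by $\psi'_1,\dots,\psi'_p$. Define isometric embeddings of $X$, and points $o^l$, by

$$U_ly=y+\langle y,\psi\rangle(\psi'_l-\psi),\qquad o^l=2d(\psi'_1+\dots+\psi'_l),\qquad o^0=0.$$

For $l=1,\dots,p$ in turn, list the copied cuts $\langle U_la^j,y\rangle\ge b_j$, $j=1,\dots,N$, followed by one closing cut. In the first $m-1$ nestings this cut is

$$\langle\psi'_l,y\rangle\ge2d. \tag{9}$$

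In the last nesting it is

$$\langle\psi'_1+\dots+\psi'_l,y\rangle\ge2dl. \tag{10}$$

We claim that the nearest points are $o^{l-1}+U_ly^j$ during copy $l$, and $o^l$ after its closing cut. For feasibility, note that

$$U_l^*(o^{l-1}+U_ly^j)=y^j,$$

$$U_{l'}^*(o^{l-1}+U_ly^j)=y^j+(2d-\langle y^j,\psi\rangle)\psi\qquad(l'<l),$$

and $U_{l'}^*o^l=2d\psi$ for $l'\le l$. By (8), all earlier copies are satisfied. All earlier closing cuts of this nesting are active. Moreover, $o^{l-1}$ and $o^l$ are nonnegative combinations of active closing normals, and $U_ly^j$ is a nonnegative combination of active copied normals. The nearest point criterion proves the claim.

The copied cuts retain (7). Before its insertion, a new closing cut is violated by $2d-\langle y^N,\psi\rangle\ge d$. After rescaling, its normal therefore has norm at most $1/d$ in case (9), and at most $\sqrt p/d$ in case (10).

Take the new axis and size to be

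$$\psi'=(\psi'_1+\dots+\psi'_p)/\sqrt p,\qquad d'=2\sqrt p\,d.$$

The new points have norm at most $d'$. Adding $t\psi'$ with $t\ge d'$ to any of them makes every $\psi'_l$-coordinate at least $2d$. The new closing cuts then hold. The image under each $U_l^*$ has the form $y^j+t'\psi$ with $t'\ge d$, so the copied cuts hold too. Thus (8) is preserved.

*Verification of (a)–(d).* After $t$ nestings the size is $d_t=(2\sqrt p)^td_0$, so $d_m=D$. Each nesting multiplies the length by at least $p$. In total $1+mp\le s-1$ basis vectors are used.

The maps $U_l$ fix $Y$ and preserve the norm of the $Z$-component, and $o^{l-1}$ is orthogonal to the range of $U_l$. This gives (a) and (b).

All closing normals have norm at most $1/d_0$. In case (10) this follows from $m\ge2$, which gives $d_{m-1}\ge\sqrt p\,d_0$. When a cut is first created, (6) gives $\sqrt s\|a_Z\|_\infty\le12\|a_Z\|$. Again by (6), each application of $U_l$ increases the left side by at most $13\|a_Z\|$. This proves (c).

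The sum in (d) is unaffected by rescaling cuts. A nesting increases it by at most $2pd$ in case (9), and by at most $2\sqrt p\,d$ in case (10). Its final value is at most

$$d_0+2p(d_0+\dots+d_{m-2})+d_m\le d_0+4pd_{m-2}+d_m\le3D. \qquad\triangle$$

The cuts (10) are used only to obtain (d). In the next section, (d) allows us to make the coefficients of the normals nonnegative, as Proposition 3 requires.

## 5 Slow sequences of discrete gradients

**Proposition 6** *For every integer $K\ge1$ there are positive constants $A_K,\beta_K,n_K$ with the following property. Let $n\ge n_K$, $\alpha\in(0,1]$ and $\gamma,\delta>0$, and suppose that*

$$A_K\le\rho:=\sqrt n\,\gamma/\delta\le n^{K+1}.$$

*Then there are $k,s$ with $s\le n/10$ and $k+8s+2\le n$, an integer $M\ge\beta_Kn\rho^2$, vectors $v^1,\dots,v^M\in V$ and unit vectors $g^1,\dots,g^{M+1}\in V$ such that:*

*(i) the shortest vector $w^j$ of $\operatorname{co}\{v^1,\dots,v^j\}$ satisfies $2\delta\le\|w^j\|\le4\delta$, and*

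$$g^{j+1}=-w^j/\|w^j\|,\qquad \langle v^j,g^j\rangle=0\qquad(1\le j\le M);$$

*(ii) $v^j=4\delta\eta_j$ for $j=1,2,3$, where $\eta_1,\eta_2,\eta_3$ are orthonormal, and $g^1=-(\eta_2+\eta_3)/\sqrt2$;*

*(iii) for $4\le j\le M$, the vector $g^j$ has a unique coordinate $i_j$ of largest modulus, and $i_j\le k$. Outside that coordinate, $v^j$ agrees with a vector*

$$u^j=\sum_l\gamma^j_l\phi_l,\qquad 0\le\gamma^j_l\le\gamma.$$

**Proof:** Put $m=4K+4$, $B=13(m+1)$ and $A_K=700\cdot2^mB^2$. Let $s$ be the largest power of $4$ not exceeding $n/10$, so that $s>n/40$. Let

$$k=\lfloor s/(64m)\rfloor,\qquad p=\lfloor(\rho/A_K)^{2/m}\rfloor.$$

Then $1\le p\le\sqrt n$. For large $n$ we have $s\ge mp+2$, $k+8s+2\le n$ and $k\ge n/(5120m)$.

Let $D$ be as in Proposition 5 and put $R=3BD$. Choose the unit vector $\omega$ so close to $\mathbf 1/\sqrt k$ that, besides the earlier bounds on its entries,

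$$\omega_1>\dots>\omega_k,\qquad 2R(\omega_1-\omega_k)<1. \tag{11}$$

Take the run of Proposition 5. Identify $V$ with $\mathbb R^k\oplus\mathbb R^s\oplus\mathbb R^s$ through the orthonormal basis $\mathbf e_1,\dots,\mathbf e_k,\phi_1,\dots,\phi_{2s}$. Place $Y$ in the first summand and $Z$ in the second. The orthonormal vectors

$$\eta_1=(\omega,0,0),\qquad \eta_2=(0,\mathbf 1,0)/\sqrt s,\qquad \eta_3=-(0,0,\mathbf 1)/\sqrt s$$

are orthogonal to $Y\oplus Z$.

We first define the vectors $v^j$ up to a common factor. Put $\pi_j=\nu_j$ for a coordinate cut and $\pi_j=0$ for a closing cut, and let

$$\tau_j=\pi_j-\langle a^j,y^{j-1}\rangle/R.$$

By (a) and (b), $|\tau_j|\le\nu_j$. Set $M=N+3$, $v^j=\eta_j/R$ for $j\le3$, and

$$v^{j+3}=a^j-\pi_j\eta_1+B\nu_j\eta_2-(B\nu_j-\tau_j)\eta_3,\qquad j=1,\dots,N. \tag{12}$$

Define $g^1$ by (ii) and the other $g^j$ by (i).

*The nearest points.* Clearly $\xi^j=R(\eta_1+\dots+\eta_j)$ for $j\le3$. For $y\in Y\oplus Z$, formulas (12) and (7) give

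$$\langle v^{j+3},\xi^3+y\rangle=\langle a^j,y-y^{j-1}\rangle=1+\langle a^j,y\rangle-b_j. \tag{13}$$

Thus $\xi^3+y^j$ satisfies the first $j+3$ inequalities $\langle v^t,\xi\rangle\ge1$. The first three are active, and so are those corresponding to cuts active at $y^j$. With the multipliers from (d),

$$\xi^3+y^j=\sum_t\mu_tv^{t+3}+\Big(R+\sum_t\mu_t\pi_t\Big)\eta_1+\Big(R-B\sum_t\mu_t\nu_t\Big)\eta_2+\Big(R+\sum_t\mu_t(B\nu_t-\tau_t)\Big)\eta_3.$$

All coefficients are nonnegative, by (d) and the choice of $R$. Hence $\xi^{j+3}=\xi^3+y^j$.

It follows that $R\le\|\xi^j\|\le2R$ for all $j$. Taking $y=y^{j-1}$ in (13) gives $\langle v^{j+3},g^{j+3}\rangle=0$. The same orthogonality for the first three vectors is immediate.

*The largest coordinate.* The direction $g^{j+3}$ is a multiple of $\xi^3+y^{j-1}$. By (a), the first $k$ coordinates of this point form the vector

$$(R+\omega_1+\dots+\omega_t)\omega-(\mathbf e_1+\dots+\mathbf e_t)$$

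for some $t$. Each of them is at least $R/(2\sqrt k)-1>R/(4\sqrt k)$.

By (c) and (d), $\|y^{j-1}_Z\|_\infty\le R/\sqrt s$. The entries of the vectors $\phi_l$ have modulus at most one. So every remaining coordinate of the point in $\mathbb R^n$ has modulus at most $2R/\sqrt s\le R/(4\sqrt k)$.

Since $\omega_1+\dots+\omega_t\le\sqrt k\le R$, condition (11) shows that the largest coordinate is unique. It is $t+1$ if $t<k$, and $1$ if $t=k$. For a coordinate cut with index $i$ we have $t=i-1$, so the largest coordinate is $i$.

*The shape of the vectors.* The component of (12) in the first summand is $-\mathbf e_i$ for a coordinate cut and zero for a closing cut. By (c) and $|\tau_j|\le\nu_j$, all entries in the other two summands lie in $[0,\,2B\nu_j/\sqrt s]$. They are therefore at most $4B/\sqrt{ks}$.

Now multiply every $v^j$ by $4R\delta$. The directions do not change, and (i) and (ii) follow from (5). The coefficients of the $\phi_l$ become at most

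$$\frac{16BR\delta}{\sqrt{ks}}=\frac{96\cdot2^mB^2\delta p^{m/2}}{\sqrt s}\le\frac{A_K\delta p^{m/2}}{\sqrt n}\le\gamma,$$

which proves (iii). Finally,

$$M\ge kp^m\ge\frac{n}{5120m}\cdot\frac{\rho^2}{2^mA_K^2}. \qquad\triangle$$

**Remark 1** The directions $g^1,\dots,g^{M+1}$ are distinct. Indeed, $\langle v^j,g^j\rangle=0$, whereas $\langle v^j,g^t\rangle\le-\|w^{t-1}\|<0$ for $t>j$.

From now on we take $C_K=\max\{2A_K,\,96,\,n_K^K\}$ in (2). Then $n\ge n_K$, and Proposition 6 applies both with $\gamma=L/2$ and with $\gamma=L/\sqrt n$.

## 6 Computation of descent directions

### 6.1 Convex functions

**Theorem 1** *Assume (2), and let $\lambda>0$, $\alpha\in(0,1]$, $e\in\{-1,1\}^n$ and $c\in(0,1)$ be given. There are a convex, piecewise linear, $L$-Lipschitz function $f$ and an initial direction $g^1$ such that, for all sufficiently small $z>0$, Algorithm 1 at $x=0$ computes at least*

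$$\frac{\beta_K}{4}\,\frac{n^2L^2}{\delta^2}$$

*discrete gradients. On every $L$-Lipschitz function it computes at most $1+C(n)^2L^2/((1-c)\delta)^2$.*

**Proof:** The upper bound follows from Proposition 1 and [1, Proposition 4].

For the lower bound take the sequence of Proposition 6 with $\gamma=L/2$. We perturb it by a parameter $\theta\ge0$. Keep $v^1,v^2,g^1$ unchanged and put

$$v^3(\theta)=v^3+\theta(\eta_1-\eta_2).$$

Define $w^j(\theta)$ and $g^{j+1}(\theta)$ as in Algorithm 1. For $j\ge4$, let $v^j(\theta)$ be the vector that agrees with $u^j+\theta g^j(\theta)$ outside coordinate $i_j$ and is orthogonal to $g^j(\theta)$.

At $\theta=0$ this is the original sequence. The shortest vector of a convex hull depends continuously on the generating vectors. By induction on $j$, the sequence is well defined for small $\theta$ and converges to the original one as $\theta\to0$. It stays in $V$, because $i_j\le k$.

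Fix $\theta\in(0,\delta)$ so small that $\|w^j(\theta)\|>\delta$ for all $j$, the directions remain distinct, and $i_j$ remains the unique coordinate of largest modulus. We now drop $\theta$ from the notation. Define

$$f_j(y)=\langle v^j,y\rangle\quad(j\le3),\qquad f_j(y)=\theta(\langle g^j,y\rangle-\lambda)+F_{u^j}(y)\quad(4\le j\le M),$$

and $f=\max_jf_j$. This function is convex, piecewise linear and $L$-Lipschitz, and $f(0)=0$. We claim that

$$f_j(\lambda g^j)=0,\qquad f_t(\lambda g^j)<0\quad(t\ne j). \tag{14}$$

For $t\ge4$, the function $F_{u^t}$ vanishes on $V$. Hence $f_t(\lambda g^j)=\theta\lambda(\langle g^t,g^j\rangle-1)$, which is zero for $t=j$ and negative otherwise.

For $t\le3$ and $j>t$ we have $\langle v^t,g^j\rangle\le-\|w^{j-1}\|<0$. The cases $j\le t\le3$ follow from

$$g^1=-(\eta_2+\eta_3)/\sqrt2,\qquad g^2=-\eta_1,\qquad g^3=-(\eta_1+\eta_2)/\sqrt2.$$

Namely, $\langle v^j,g^j\rangle=0$ for $j\le3$, while

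$$\langle v^2,g^1\rangle=-\frac{4\delta}{\sqrt2},\qquad \langle v^3,g^1\rangle=\frac{\theta-4\delta}{\sqrt2},\qquad \langle v^3,g^2\rangle=-\theta.$$

This proves (14).

Consequently $f=f_j$ near $\lambda g^j$, and for small $z$ the staircase stays in that neighborhood. Its quotient vector is $v^j$ for $j\le3$, and $u^j+\theta g^j$ for $j\ge4$ by Proposition 3. Since $f(\lambda g^j)=f(0)$, identity (3) gives $\Gamma(g^j)=v^j$. Neither stopping test is met before $v^M$ is computed, and $M\ge\beta_Kn^2L^2/(4\delta^2)$. $\triangle$

**Remark 2** For a convex function, every $v\in\partial f(x+\lambda g)$ satisfies $\lambda\langle v,g\rangle\ge f(x+\lambda g)-f(x)$. The proof of Proposition 1 needs only this inequality. With exact subgradients, the algorithm would therefore stop after at most $1+L^2/((1-c)\delta)^2$ of them on the same function.

### 6.2 Exact difference quotients

The function in Theorem 1 depends on $\alpha$. In [1], the parameters $\alpha$ and $z$ are meant to be small relative to the function, so that the quotient vectors approximate subgradients. We show that exactly one factor $n$ remains when the quotients are exact.

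We use the following localization. Let $F$ be piecewise linear and $L/2$-Lipschitz, with $F(0)=0$. For a point $\bar y$ and a radius $r>0$, put

$$b(y)=\tfrac L2\max\{0,\,r-\|y-\bar y\|_\infty\}.$$

The *bump with profile $F$ at $\bar y$* is the median of $-b(y)$, $F(y-\bar y)$ and $b(y)$. It is piecewise linear and $L/2$-Lipschitz. It equals $F(y-\bar y)$ near $\bar y$ and vanishes outside the cube of radius $r$. A sum of bumps on disjoint cubes is again $L/2$-Lipschitz.

**Theorem 2** *If all quotient vectors encountered on an $L$-Lipschitz function have norm at most $L$, then Algorithm 1 computes at most $1+9nL^2/((1-c)\delta)^2$ discrete gradients.*

*Conversely, assume (2) and fix $\lambda>0$. There are a piecewise linear $L$-Lipschitz function $f$ and an initial direction such that, for all $\alpha,e,c$ and all sufficiently small $z$, Algorithm 1 at $x=0$ computes at least $\beta_KnL^2/\delta^2$ discrete gradients, and $f$ is affine near each of the corresponding staircases.*

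**Proof:** Suppose $\|q\|\le L$. By (3) and $|g_i|\ge n^{-1/2}$, we have $|\Gamma_i-q_i|\le2\sqrt nL$. Thus $\|\Gamma\|\le3\sqrt nL$, and Proposition 1 applies.

For the converse use Proposition 6 with $\gamma=L/\sqrt n$, taking $\alpha=1$ in the definition of the $\phi_l$. Then $\|u^j\|\le\gamma\sqrt{2s}\le L/2$. At $\lambda g^j$ place a bump with profile $\langle v^j,\cdot\rangle$ if $j\le3$, and with profile $\langle u^j,\cdot\rangle$ if $4\le j\le M$. By Remark 1, the cubes can be chosen disjoint and away from the origin. Let $f$ be the sum of the bumps.

Then $f(\lambda g^j)=f(0)=0$. For small $z$, the quotient vector at $\lambda g^j$ is the gradient of the profile, whatever $\alpha$ and $e$ are. By (i) and (iii), $\Gamma(g^j)=v^j$ for all $j\le M$. $\triangle$

## 7 The discrete gradient method

We now force a slow direction search after each of many descent steps.

**Theorem 3** *Assume (2). Fix $\lambda>0$, $\alpha\in(0,1]$, $e\in\{-1,1\}^n$, $0<c_2\le c_1<1$ and $\Delta\ge18\lambda\delta$. There are a piecewise linear $L$-Lipschitz function $f$ with $f(0)-\inf f\le\Delta$ and a direction $g^1$ with the following property. For all sufficiently small $z$, a stage that starts at the origin and uses $g^1$ in every call of Algorithm 1 computes at least*

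$$\frac{\beta_K}{144}\,\frac{n^2L^2\Delta}{\lambda\delta^3}$$

*discrete gradients. On every $L$-Lipschitz function with initial gap at most $\Delta$, a stage computes at most*

$$\Big(1+\frac{\Delta}{c_2\lambda\delta}\Big)\Big(1+\frac{C(n)^2L^2}{(1-c_1)^2\delta^2}\Big).$$

**Proof:** Every descent step has $\sigma\ge\lambda$ and lowers $f$ by at least $c_2\lambda\delta$. Together with Theorem 1, this gives the upper bound.

For the lower bound take the unperturbed sequence of Proposition 6 with $\gamma=L/2$. All its vectors vanish in the last two coordinates. Put

$$W=\|w^M\|/\sqrt2\in[\sqrt2\,\delta,\,2\sqrt2\,\delta],\qquad J=\lceil c_1/c_2\rceil+1,\qquad \varepsilon=c_2J\lambda W.$$

Since $c_1\le c_2J\le3$, we have $c_1\lambda W\le\varepsilon\le9\lambda\delta$. Hence

$$T:=\lfloor\Delta/(2\varepsilon)\rfloor\ge\Delta/(36\lambda\delta).$$

Let $\zeta_t=\mathbf e_{n-1}$ for even $t$ and $\zeta_t=\mathbf e_n$ for odd $t$. Define

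$$h_t=(g^{M+1}+\zeta_t)/\sqrt2,\qquad x_0=0,\qquad x_{t+1}=x_t+J\lambda h_t.$$

With $\ell=J\lambda/\sqrt2$, the last two coordinates of $x_t$ are $\ell\lceil t/2\rceil$ and $\ell\lfloor t/2\rfloor$. Therefore the function

$$\Lambda(y)=\min\{2y_{n-1}/\ell,\ 2y_n/\ell+1\}$$

satisfies

$$\Lambda(x_t+\sigma h_t)=t+\min\{2\sigma/(J\lambda),\,1\},\qquad\sigma\ge0. \tag{15}$$

Let $\varphi:\mathbb R\to[0,T]$ be continuous, with $\varphi(0)=0$. Let it rise linearly by one on each interval $[t+1/(2J),\,t+1/J]$, $0\le t<T$, and be constant elsewhere. Since $J\ge2$, it equals $t$ near each integer $t\in[0,T]$. The function $\varepsilon\varphi(\Lambda)$ has Lipschitz constant at most

$$4J\varepsilon/\ell\le48\delta\le L/2.$$

For $0\le t<T$ and $1\le j\le M+1$, place a bump at $x_t+\lambda g^j$ with profile

$$\langle v^j,\cdot\rangle\quad(j\le3),\qquad F_{u^j}\quad(4\le j\le M),\qquad -\|w^M\|\langle\zeta_t,\cdot\rangle\quad(j=M+1).$$

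These centers are distinct. None lies on a ray $\{x_t+\sigma h_t:\sigma\ge0\}$. Indeed, a point of this ray shares its last two coordinates with some $x_{t'}$ only if it is $x_t$ or $x_{t+1}$, and the centers with those last coordinates are at distance $\lambda$ from it.

Choose the cubes disjoint and away from these finitely many rays, and so small that the bumps have modulus at most $\Delta/2$. Let $f$ be the sum of the bumps and $-\varepsilon\varphi(\Lambda)$. It is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

Consider a call of Algorithm 1 at $x_t$, with $t<T$. We have $f(x_t+\lambda g^j)=f(x_t)$ for $j\le M+1$, and $\varphi(\Lambda)$ is constant near these points. By Propositions 3 and 6, the call computes $v^1,\dots,v^M$, and then $v^{M+1}=-\|w^M\|\zeta_t$.

The last vector is orthogonal to all the earlier ones and has the same norm as $w^M$. Hence

$$w^{M+1}=(w^M+v^{M+1})/2,\qquad \|w^{M+1}\|=W>\delta,$$

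and the next direction is $h_t$. By (15),

$$f(x_t+\sigma h_t)-f(x_t)=-\varepsilon\qquad\text{for all }\sigma\ge\lambda.$$

Since $\varepsilon\ge c_1\lambda W$, the descent test is passed. The largest $\sigma$ satisfying (4) is $\varepsilon/(c_2W)=J\lambda$. Under either step rule, the next point is therefore $x_{t+1}$.

The stage computes at least $TM$ discrete gradients, which is the asserted bound. $\triangle$

**Remark 3** Up to constants depending on $K,c_1,c_2$, a stage thus spends $n^3L^2\Delta/(\lambda\delta^3)$ function values on discrete gradients in the worst case.

**Remark 4** The factor $n^2$ can be removed by changing the method, if $L$ is known. Keep the component of $\Gamma(g)$ along $g$, whose modulus is at most $L$. Shorten the orthogonal component to length $2L$ whenever it is longer. This preserves (3) and leaves unchanged every discrete gradient within distance $L$ of a subgradient. Proposition 1 then applies with $Q=\sqrt5L$. The lower bounds above therefore concern the discrete gradients of [1], and not all derivative-free methods.

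## 8 Conclusions

When $L/\delta$ lies between a large constant and a fixed power of $n$, the estimate of [1] for the direction search can be improved only by its logarithmic factor, even for convex piecewise linear functions. Over Lipschitz functions, exact difference quotients save precisely one factor $n$, and the cost of a complete stage is determined up to constants.

The initial direction in our examples is chosen together with the function, as Algorithm 1 permits. The examples in Theorems 2 and 3 are nonconvex, and we do not know whether convex functions attain those two bounds. The results make no claim for fixed $n$ as $\delta\to0$.

## References

[1] BAGIROV, A.M., KARASÖZEN, B. and SEZER, M., *Discrete gradient method: derivative-free method for nonsmooth optimization*, Journal of Optimization Theory and Applications, Vol. 137, pp. 317–334, 2008. Statement numbers refer to the preprint version.

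[2] WOLFE, P., *A method of conjugate subgradients for minimizing nondifferentiable functions*, Mathematical Programming Study, Vol. 3, pp. 145–173, 1975.

[3] DAVIS, D., DRUSVYATSKIY, D., LEE, Y.T., PADMANABHAN, S. and YE, G., *A gradient sampling method with complexity guarantees for Lipschitz functions in high and low dimensions*, arXiv:2112.06969, 2021.

[4] DODANGEH, M., VICENTE, L.N. and ZHANG, Z., *On the optimal order of worst case complexity of direct search*, Optimization Letters, Vol. 10, pp. 699–708, 2016.

[5] RIIS, E.S., EHRHARDT, M.J., QUISPEL, G.R.W. and SCHÖNLIEB, C.-B., *A geometric integration approach to nonsmooth, nonconvex optimisation*, arXiv:1807.07554, 2018.

[6] JAGGI, M., *Revisiting Frank–Wolfe: projection-free sparse convex optimization*, Proceedings of the 30th International Conference on Machine Learning, pp. 427–435, 2013.

[7] DE LOERA, J.A., HADDOCK, J. and RADEMACHER, L., *The minimum Euclidean-norm point on a convex polytope: Wolfe's combinatorial algorithm is exponential*, arXiv:1710.02608, 2017.

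[8] KORNOWSKI, G., *The exponential price of determinism in nonsmooth nonconvex optimization*, arXiv:2609.23837, 2026.

[9] DING, Y. and YUAN, Y.-X., *Exponential deterministic query complexity of Goldstein stationarity*, arXiv:2609.38082, 2026.

[10] LI, Y. and LONG, P.M., *The relaxed online maximum margin algorithm*, Machine Learning, Vol. 46, pp. 361–387, 2002.

[11] McSHANE, E.J., *Extension of range of functions*, Bulletin of the American Mathematical Society, Vol. 40, pp. 837–842, 1934.

[12] RUDIN, W., *Some theorems on Fourier coefficients*, Proceedings of the American Mathematical Society, Vol. 10, pp. 855–859, 1959.
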